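# Exact Variance Laws and Task-Centric Learning Complexity for Dynamic Nonlinear Systems with Digital Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bulusu and Sillanpää proposed that a target with smaller variance, and hence a smaller mean-squared Lipschitz constant, generally needs a smaller neural network. This paper replaces that qualitative statement by an exact law for systems driven by a window of $D$ random bits.

Consider one hidden layer of threshold, ReLU, logistic or tanh neurons with unrestricted weights. Every target of variance $V$ can be approximated to mean-squared error $\lambda$ with $(1+o(1))\,2^D\log_2(V/\lambda)/(2D)$ parameters, and almost every target needs that many. For fixed $V/\lambda$, this saves a factor of order $D$ over interpolation and identifies the leading constant.

The proof rests on a sharp bound for the largest hyperplane section inside a dense subset of the cube. The same bound shows that the hardest Boolean functions need $(1+o(1))2^D/D^2$ gates in a depth-two threshold circuit.

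**Index Terms.** Dynamic nonlinear systems, learning complexity, rate–distortion, residual learning, threshold circuits, variance bounds.

## I. Introduction

A nonlinear device with memory, such as a power amplifier carrying digital data, responds to a window of recent input bits. A table for a window of $D$ bits has $N=2^D$ entries. A common substitute is a network with one hidden layer, fitted after the static distortion has been removed.

Bulusu and Sillanpää [1] explain this practice through variance. Their main theorem [1, Thm. V.2] asserts that a smaller mean-squared Lipschitz constant "generally" means fewer parameters and cheaper learning. It does not quantify the saving or specify the exceptions. Its parameter argument compares two lower bounds, whereas a comparison of complexities needs an upper bound as well.

For continuous inputs, network size is usually estimated from smoothness [2]. For $N$ inputs in general position, one hidden layer interpolates with $O(N)$ parameters [3], [4]. Counting leaves room for about $\log N$ bits per parameter. That order is attained on specially designed input sets [5], and related capacity estimates count the functions a network can realize [6]. Neither result represents every target on the full cube. Much smaller networks exist at greater depth [7], [8], and exact rate–distortion laws are known for Boolean circuits of unrestricted depth [9].

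For one hidden layer on the full cube, the best earlier bounds known to us differ by a factor of $D$. They are of order $2^D/D^2$ neurons from counting and $2^D/D$ from constructions. The same gap appears for exact hyperplane covers [10]. This leads to the question:

> *Exactly how many parameters does a given amount of variance cost?*

The contributions are the following.

- **Dense Flat Theorem.** Every subset of the cube of small density $p$ contains an entire hyperplane section with nearly $D^2/\log_2(1/p)$ points (Theorem 1).
- **Exact Variance–Complexity Law.** The parameter count is determined, with its constant, for the worst target and for almost every target (Theorem 3).
- **Quantitative Dominance.** The parameter comparison in [1] receives a precise meaning and an exact ratio (Corollary 1).
- **Exact Representation.** The factor-$D$ gap is closed for depth-two threshold circuits and for exact hyperplane covers (Theorem 4).

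Section II sets up the model. Section III develops the geometric tools, and Section IV proves the complexity law. Section V treats Boolean targets. The appendices prove Theorem 1.

## II. Decomposition and Learning Framework

### A. Signal Model

The input window $x$ is uniform on $Q_D=\{-1,1\}^D$, as for scrambled data. Write the total distortion as $d=r+h$. The static residual $r$ is the conditional expectation of $d$ given the current symbol, and $h$ is the dynamic residual. Then $\operatorname{Var}d=\operatorname{Var}r+\operatorname{Var}h$.

The mean-squared Lipschitz constant of [1] is defined through independent copies $x,x'$ of the input. It therefore equals
$$
L_f^2=\frac{\mathbb E|f(x)-f(x')|^2}{\mathbb E\|x-x'\|^2}=\frac{\operatorname{Var}f}{D}. \tag{1}
$$

### B. Complexity of a Target

**Definition 1.** The *width* $W(f,\lambda)$ is the least $n$ for which some network
$$
g(x)=c_0+\sum_{i=1}^n c_i\,\sigma(w_i\cdot x+b_i)
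$$
with arbitrary real weights satisfies $\mathbb E(f-g)^2\le\lambda$. The *parameter count* is $P(f,\lambda)=(D+2)W(f,\lambda)+1$.

**Definition 2.** A property holds for *almost every target of variance $V$* if its probability tends to one as $D\to\infty$ when $f$ is uniform on the sphere $\{\mathbb Ef=0,\ \mathbb Ef^2=V\}$.

| Symbol | Meaning |
|---|---|
| $\log$, $\ln$ | Binary and natural logarithms |
| $N=2^D$ | Number of input windows |
| $R=\frac12\log(V/\lambda)$ | Gaussian rate–distortion function |
| Density of a set | Fraction of the cube that it occupies |

**Remark.** For a nonatomic input law, variance gives no finite width guarantee when $\lambda<V$. There are then infinitely many orthogonal centered targets with values $\pm\sqrt V$. Networks of fixed width with the activations considered here, clipped to $[-\sqrt V,\sqrt V]$, have finite pseudo-dimension and form a totally bounded subset of $L^2$ [11]. Such a set cannot supply every one of these targets with an approximant of inner product at least $(V-\lambda)/2$. This is why we work with digital inputs.

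## III. The Dense Flat Theorem and Its Bounds on Correlation

### A. Flats in Dense Sets

A *flat* is the intersection of the cube with an affine subspace. Singletons and products of flats are flats. Taking a generic combination of the defining equations shows that each flat is the zero set, on the cube, of one affine function.

**Theorem 1 (Dense Flat Theorem).** For every $\varepsilon>0$ there is $p_0>0$ such that the following holds for all large $D$. If $2^{-\sqrt D}\le p\le p_0$, every $T\subset Q_D$ of density at least $p$ contains a flat $F$ with
$$
\boxed{|F|\ge(1-\varepsilon)\frac{D^2}{\log(1/p)}.}
$$

The proof is in Appendix C.

**Remark.** The leading constant is optimal. There are at most $2^{D(D+1)}$ nonempty flats. A random set that keeps each point with probability $2p$ therefore typically contains none larger than $(D^2+2D)/\log(1/(2p))$.

### B. Every Target Correlates with a Flat

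**Theorem 2 (Correlation Bound).** For every $\varepsilon>0$ and all large $D$, each $f:Q_D\to\mathbb R$ admits a nonempty flat $F$ with
$$
\frac1{|F|}\Big(\sum_{x\in F}f(x)\Big)^2\ge(1-\varepsilon)(2\ln2)\,D^2\,\mathbb Ef^2. \tag{2}
$$

*Proof.* Assume $\mathbb Ef^2=1$ and that $\varepsilon$ is small. It suffices to obtain the factor $1-O(\varepsilon)$.

**Part 1: Large values.** If $f(x)^2\ge2D^2$ somewhere, a singleton works. Put $M=(\ln D)^{2/3}$. If $\Pr(|f|>M)\ge2D^{-3}$, apply Theorem 1 to $\{f>M\}$ or $\{f<-M\}$. The left side of (2) is then at least $M^2D^2/(6\log D)$, which suffices.

We may exclude both cases. Then $\tilde f=f\mathbf 1_{\{|f|\le M\}}$ satisfies $\mathbb E\tilde f^2\ge1-4/D$.

**Part 2: A Gaussian tail.** Define
$$
p(\tau)=\tfrac12\exp\Big(-\frac{\tau^2}{2(1-3\varepsilon)}\Big).
$$
Choose $\tau_0\ge\varepsilon^{-1/2}$ with $p(\tau_0)\le p_0$. Then fix $s>0$ so large that
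$$
e^{s\tau_0}+s\sqrt{2\pi}\,e^{(1-3\varepsilon)s^2/2}+1<e^{(1-2\varepsilon)s^2/2}. \tag{3}
$$
Split $x=(y,c)$, where $c$ has $\lceil\varepsilon D\rceil$ bits. For independent uniform $y,c_1,\dots,c_j$, let
$$
Z=j^{-1/2}\sum_{i=1}^j\tilde f(y,c_i).
$$
Write $\mu_y$ and $v_y$ for the mean and variance of $\tilde f(y,\cdot)$. Conditionally on $y$,
$$
\mathbb E\cosh(sZ)\ge\big(\mathbb Ee^{sZ}\,\mathbb Ee^{-sZ}\big)^{1/2}\ge(1+s^2v_y/j)^{j/2}.
$$
The last step applies $\cosh t\ge1+t^2/2$ to the difference of two independent summands. Jensen's inequality also gives the conditional lower bound $\cosh(s\sqrt j\,\mu_y)$.

For $j\ge2$ these bounds are convex in $v_y$ and $\mu_y^2$, respectively. Either $\mathbb Ev_y\ge1-\varepsilon$ or $\mathbb E\mu_y^2\ge\varepsilon/2$. A large constant $j=j(s,\varepsilon)$ therefore gives, unconditionally,
$$
\mathbb E\cosh(sZ)\ge e^{(1-2\varepsilon)s^2/2}.
$$

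It follows that some $\tau\in[\tau_0,\sqrt jM]$ satisfies
$$
\Pr(|Z|\ge\tau)\ge2p(\tau)+1/D. \tag{4}
$$
Otherwise, integrating the tail and using $|Z|\le\sqrt jM$ and $e^{s\sqrt jM}=o(D)$ would bound $\mathbb Ee^{s|Z|}$ by the left side of (3).

**Part 3: The flat.** By Lemma 2 in Appendix A, the $c_i$ are distinct and form a flat except with exponentially small probability. Also, $f=\tilde f$ at all $j$ points except with probability at most $2jD^{-3}$.

By (4), we can fix distinct $c_i$ forming a flat, and a sign, such that
$$
\pm j^{-1/2}\sum_i f(y,c_i)\ge\tau
$$
on a set of $y$ of density at least $p(\tau)$. Since $\log(1/p(\tau))=O(M^2)$, Theorem 1 gives a flat $F'$ in this set with
$$
|F'|\ge(1-O(\varepsilon))(2\ln2)D^2/\tau^2.
$$
For $F=F'\times\{c_1,\dots,c_j\}$, the left side of (2) is at least $|F'|\tau^2$. ∎

### C. One Neuron per Flat

The usual realization of a flat uses two threshold neurons or three ReLUs. The next lemma shares the extra neurons among all flats.

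**Lemma 1.** Write $x=(y,z)\in Q_{D-k}\times Q_k$. For flats $F_i\subset Q_{D-k}$ and points $z_i\in Q_k$, the function
$$
\sum_{i=1}^n\gamma_i\mathbf 1_{F_i}(y)\mathbf 1_{\{z=z_i\}}
$$
is a threshold network, and also a ReLU network, of width at most $n+2^{D-k+1}$. It is a limit of logistic or tanh networks of that width.

*Proof.* Let $\ell_i$ be affine with zero set $F_i$. Let $e_i(z)=z\cdot z_i-k+1$, which equals $1$ at $z_i$ and is at most $-1$ elsewhere. For large $K$,
$$
\begin{aligned}
\mathbf 1_{\{K\ell_i+e_i>0\}}&=\mathbf 1_{F_i}\mathbf 1_{\{z=z_i\}}+\mathbf 1_{\{\ell_i>0\}},\\
(K\ell_i+e_i)_+&=\mathbf 1_{F_i}\mathbf 1_{\{z=z_i\}}+\mathbf 1_{\{\ell_i>0\}}(K\ell_i+e_i).
\end{aligned}
$$
Multiply by $\gamma_i$ and sum. In the threshold case, the unwanted terms depend only on $y$. One neuron for each value of $y$ cancels them.

In the ReLU case, the unwanted terms at $y=y_0$ form an affine function $\phi(z)$. Put $u=K'(y\cdot y_0-D+k)$ with $K'$ large. Then $(u+\phi)_+-(u-\phi)_+=\phi\,\mathbf 1_{\{y=y_0\}}$, so two neurons per $y_0$ suffice.

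On a finite set, threshold neurons are limits of rescaled logistic neurons. Logistic and tanh networks represent the same functions. ∎

## IV. An Exact Complexity Measure Based on Target Variance

### A. The Variance–Complexity Law

**Theorem 3 (Exact Learning Complexity).** Let $D\to\infty$ and assume:

- **(A1)** The input is uniform on $Q_D$.
- **(A2)** The activation is the threshold, ReLU, logistic or tanh function.
- **(A3)** The rate $R=\frac12\log(V/\lambda)$ satisfies $R\ge1/D$ and $R=o(D)$.

Then every target with $\operatorname{Var}f\le V$ satisfies $W(f,\lambda)\le(1+o(1))2^DR/D^2$, uniformly in $f$. Almost every target of variance $V$ satisfies the matching lower bound. Thus, for the worst target and for almost every target of variance $V$,
$$
\boxed{P(f,\lambda)\sim\frac{2^D}{2D}\log\frac V\lambda=\frac{2^D}{D}\log\Big(L_f\sqrt{D/\lambda}\Big).}
$$

*Proof.* Fix $\varepsilon\in(0,1)$.

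**Part 1: Sufficiency.** We use matching pursuit [12], in the manner of successive encoding for sparse regression codes [13]. Absorb $\mathbb Ef$ in the output bias and put $k=\lceil5\log D\rceil$.

In each slice $Q_{D-k}\times\{z\}$, repeatedly subtract the orthogonal projection of the residual onto the indicator supplied by Theorem 2. Each step multiplies the mean square in that slice by at most
$$
1-(1-\varepsilon)(2\ln2)(D-k)^2\,2^{k-D}.
$$
After $\lceil2^{D-k}R/((1-\varepsilon)(D-k)^2)\rceil$ steps in every slice, the total error is strictly below $2^{-2R}V=\lambda$. Lemma 1 gives
$$
W(f,\lambda)\le\frac{NR}{(1-\varepsilon)(D-k)^2}+2^k+2^{D-k+1}.
$$
By (A3), the last two terms are $o(NR/D^2)$.

**Part 2: Counting outputs.** Normalize $V=1$. Let $n=\lfloor(1-\varepsilon)NR/D^2\rfloor$ and $P_0=(D+2)n+1$. Clip each width-$n$ network to $[-D,D]$ and round its values to a grid of spacing $2^{-R}D^{-2}$. The result is determined by the signs of $J\asymp ND^32^R$ expressions $g(x)-t$. Note that $\log(J/P_0)=R+O(\log D)=o(D)$.

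We use Warren's bound in the form of [14]: $J\ge P_0$ real polynomials of degree at most $q$ in $P_0$ variables have at most $(8eqJ/P_0)^{P_0}$ sign vectors.

For threshold and ReLU networks, each neuron has at most $2^{D^2}$ possible active sets on the cube [11]. Once these are fixed, $g$ lies in a linear space of dimension at most $P_0$. The number of rounded outputs is at most $2^{nD^2}(8eJ/P_0)^{P_0}$.

For logistic networks, write $e^{-w_i\cdot x-b_i}=u_{i0}\prod_{l:x_l=1}u_{il}$ with positive variables $u_{il}$. Clearing positive denominators turns $g(x)-t$ into a polynomial of degree at most $n(D+1)+1\le N$. The number of rounded outputs is at most $(8eNJ/P_0)^{P_0}$.

Both bounds equal $2^{(1+o(1))nD^2}$.

**Part 3: Necessity.** A random target has $\max|f|\le D$ with probability at least $1-2Ne^{-D^2/2}$. If also $W(f,\lambda)\le n$, it lies within root-mean-square distance $\rho=2^{-R}(1+D^{-2})$ of a rounded output.

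By monotonicity of surface area for convex bodies, a ball of radius $\rho$ contains at most a fraction $\rho^{N-2}$ of the unit sphere of centered targets. Hence
$$
\Pr\big(W(f,\lambda)\le n\big)\le o(1)+2^{(1+o(1))nD^2}\rho^{N-2}
=o(1)+2^{-(\varepsilon-o(1))NR}.
$$
This tends to zero. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### B. Implication for Mean-Squared Lipschitz Dominance

**Corollary 1 (Exact Parameter Saving).** Assume (A1) and (A2), and fix $V_1>V_2>\lambda>0$. For almost every $f_1$ of variance $V_1$ and **every** $f_2$ of variance $V_2$,
$$
\boxed{\frac{P(f_2,\lambda)}{P(f_1,\lambda)}\le\frac{\log(V_2/\lambda)}{\log(V_1/\lambda)}+o(1).}
$$
Asymptotic equality holds for almost every $f_2$.

*Proof.* Apply Theorem 3 to both targets. ∎

By (1), the hypothesis $V_1>V_2$ is exactly the condition $L_{f_1}>L_{f_2}$ of [1]. The same ratio applies to the multiply–add count of a dense forward pass. Exceptions are unavoidable, since $f_1=\sqrt{V_1}\,x_1$ needs one neuron whatever its variance.

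**Remark (Residual learning).** For centered $d$, the memory finiteness index of [1] is $\mathcal M=1-\operatorname{Var}h/\operatorname{Var}d$. For fixed variances with $\operatorname{Var}d>\operatorname{Var}h>\lambda$, passing from $d$ to $h$ lowers the best budget that variance can guarantee by
$$
(1+o(1))\frac{2^D}{2D}\log\frac1{1-\mathcal M}
$$
parameters. The individual widths differ by at most $2^b$ when a symbol has $b$ bits, because $r$ needs at most $2^b$ neurons. For fixed $b$, the decomposition therefore reveals that $d$ is much easier than a typical target of its variance.

## V. Anchor Points in Exact Representation

**Theorem 4 (Depth-Two Synthesis).** Every subset of $Q_D$ is a disjoint union of at most $(1+o(1))2^D/D^2$ flats. Every Boolean function has a depth-two threshold circuit with at most $(1+o(1))2^D/D^2$ gates. All but a vanishing fraction of Boolean functions need $(1-o(1))2^D/D^2$ gates.

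*Proof.* **Part 1: Partition into flats.** Fix $\varepsilon>0$ and a large power of two $m$. Identify $Q_m$ with $\mathbb F_2^m$. Take the matrix whose columns list $\mathbb F_2^{\log m}$. As $c$ ranges over its kernel, the *stars* $\{c+e_1,\dots,c+e_m\}$ partition $Q_m$. This is the classical Hamming partition.

Every subset of a star is a flat. Indeed, after a cube symmetry it is $\{e_i:i\in S\}$, which in $0/1$ coordinates is defined by $\sum_{i\in S}x_i+2\sum_{i\notin S}x_i=1$.

Let $T\subset Q_{D-m}\times Q_m$ and fix a star. Sort the points $y\in Q_{D-m}$ into $2^m$ classes according to the trace of $T$ on that star. It suffices to partition these classes into flats and take products with their traces.

Put $p_i=2^{1-i-m}/m$. In phase $i$, use Theorem 1 to remove flats from each class while its remaining density is at least $p_i$. These flats have at least
$$
(1-\varepsilon)(D-m)^2/(m+\log m+i-1)
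$$
points. Phase 1 removes total density at most $1$, and phase $i\ge2$ removes at most $2^{2-i}/m$. After the first phase with $p_i\le D^{-3}$, use singletons.

Summing over the $2^m/m$ stars, the number of flats is at most
$$
\frac{2^D}{m}\left(\frac{m+\log m+O(1)}{(1-\varepsilon)(D-m)^2}+\frac{2^m}{D^3}\right).
$$
Let $D\to\infty$, then $m\to\infty$, then $\varepsilon\to0$.

**Part 2: Circuits.** Apply Part 1 in each slice obtained by fixing $\lceil5\log D\rceil$ bits. Use Lemma 1 and threshold the output at $1/2$.

Conversely, $n$ hidden gates can be chosen in at most $2^{nD^2}$ ways. The output gate then realizes at most $2N^{n+D}$ functions, even if it also reads the inputs [11]. Comparison with the $2^N$ Boolean functions gives the lower bound. ∎

In particular, the largest exact hyperplane cover number of [10] has order $2^D/D^2$, matching the lower bound given there.

## VI. Conclusion

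For uniformly distributed digital inputs, variance determines the worst-case and typical size of a network with one hidden layer. A target needs $\frac12\log(V/\lambda)$ bits per input window, and each parameter carries asymptotically $D$ bits. This gives an exact form of the parameter-efficiency claim in [1].

The results are asymptotic and allow large weights. They do not address the claims in [1] about gradient descent or generalization. Efficient training at the optimal width and nonuniform inputs remain open here.

## Appendix A: Rigid and Spread Sequences

Call a sequence in $Q_m$ *rigid* if it is linearly independent and its span meets $Q_m$ only in its members and their negatives. A rigid sequence is a flat, because affine coefficients sum to one.

Call a rigid sequence *spread* if every nonzero vector in its span has at least $m/10$ nonzero entries. Both properties pass to subsequences.

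**Lemma 2.** Let $U\subset\mathbb R^m$ be a subspace of dimension $u$, and let $x$ be uniform on $Q_m$.

1. With probability at least $1-2^{u-0.4m}$, every $\alpha x+v$ with $\alpha\ne0$ and $v\in U$ has at least $m/10$ nonzero entries.
2. Suppose every nonzero vector of $U$ has at least $w$ nonzero entries. The probability that $x\notin U$ and $\alpha x+v\in Q_m$ for some $\alpha\ne0$ and $v\in U\setminus\{0\}$ is at most $m4^{u+1}2^{-w}$.
3. For large $m$, appending $x$ to a spread sequence of length at most $m/40$ keeps it spread with probability at least $1-2^{-m/40}$.

*Proof.* A $u$-dimensional space contains at most $2^u$ sign vectors, since $u$ pivot coordinates determine its elements. If (1) fails, $x$ agrees with a vector of $U$ outside some $\lfloor m/10\rfloor$ coordinates. The number of such $x$ is at most $\binom m{\lfloor m/10\rfloor}2^{m/10+u}\le2^{0.6m+u}$.

For (2), fix pivot coordinates for $U$. One further coordinate gives pivots for $U+\mathbb Rx$. The signs of $x$ and $\alpha x+v$ on these coordinates determine $(\alpha,v)$, so at most $m4^{u+1}$ pairs can occur. Fix one. Wherever $v_i\ne0$, at most one of $v_i\pm\alpha$ lies in $\{-1,1\}$. The pair therefore works with probability at most $2^{-w}$.

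Statement (3) follows from (1) and (2) with $w=m/10$. ∎

## Appendix B: Rigid Selection from Large Sets

Odlyzko [15] proved rigidity for nearly $m$ uniformly random sign vectors. We need to draw the vectors from arbitrary large sets. The first step relates growth under addition to size modulo a prime, an idea also used by Green, Manners and Tao [16].

**Lemma 3.** Given $\gamma,K>0$, there are integers $k,C$ such that the following holds for large $m$. Let $X$ be a finitely supported random element of a free abelian group $\Lambda$ of finite rank. Suppose each residue modulo $3\Lambda$ has probability at most $2^{-\gamma m}$. Then independent copies satisfy
$$
\Pr(X_1+\dots+X_C\in3^k\Lambda)\le2^{-Km}.
$$

*Proof.* We use the weighted Balog–Szemerédi–Gowers lemma of Bourgain and Gamburd [17, §1.4]. It provides an absolute constant $c_0$ with the following property. Suppose $\nu$ is a symmetric probability on a finite abelian group, $M\ge2$, and $\|\nu*\nu\|_2>\|\nu\|_2/M$. Put $M'=M^{c_0}$. Then there is a set $H\ni0$ such that:

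- $H+H$ is covered by at most $M'$ translates of $H$;
- $|H|\le M'\|\nu\|_2^{-2}$;
- some translate of $H$ has $\nu$-mass at least $1/M'$.

Choose $k\ge(K+2)/\gamma$, an integer $I\ge c_0K(3^k+k)$, and $C=2^{I+2}$. In $\Lambda/3^k\Lambda$, let $\nu_i$ be the law of a sum of $2^i$ independent copies of $X_1-X_2$. Fourier inversion bounds the probability in the lemma by $\|\nu_I\|_2^2$.

Suppose this exceeds $2^{-Km}$. The norms $\|\nu_i\|_2$ are nonincreasing and at most one. Hence the quoted lemma applies to some $\nu_i$, $i<I$, with $M=2^{Km/(2I)}$. The resulting $H$ has at most $M'2^{Km}$ elements. It meets at least $2^{\gamma m}/M'$ residues modulo $3$, since convolution does not increase the largest atom.

Choose one representative in $H$ for each such residue. The sums $h_0+3h_1+\dots+3^{k-1}h_{k-1}$ of representatives are distinct, as one sees by reading the digits successively. They lie in the $3^k$-fold sumset of $H$. Thus
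$$
2^{k\gamma m}\le(M')^{3^k+k}\,2^{Km}\le2^{(K+1)m},
$$
contradicting the choice of $k$. ∎

For a subspace $U\subset\mathbb R^m$ spanned by integer vectors, the group $\Lambda_U=\mathbb Z^m/(U\cap\mathbb Z^m)$ is free. Let $\pi_U:\mathbb Z^m\to\Lambda_U/3\Lambda_U$ be the quotient map. Modulo $3$, its fibers are cosets of a subspace of dimension $\dim U$. Consequently:

- each fiber contains at most $2^{\dim U}$ points of $Q_m$;
- if $U\subset U'$, each fiber of $\pi_{U'}$ consists of $3^{\dim U'-\dim U}$ fibers of $\pi_U$.

**Lemma 4 (Row Selection).** For each $\eta\in(0,1)$ there is $\delta>0$ with the following property for large $m$. Starting from the empty sequence, one can maintain a rigid sequence in $Q_m$, with span $U$, and an increasing *excluded set* of density at most $2^{-\delta m/4}$. Whenever a set $S$ of non-excluded points with $|\pi_U(S)|>2^{\eta m}$ is presented, one can append $s=\lceil\delta m\rceil$ points of $S$.

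*Proof.* Choose $\delta<1/8$ so that the binary entropy of $4\delta$ is below $\eta$.

**Part 1: Sampling a batch.** Thin $S$ so that $\pi_U$ is injective on it. By the Sauer–Shelah lemma [11], its projection onto some set $I$ of $\lceil4\delta m\rceil$ coordinates is the full cube. Keep one point for each pattern on $I$, and sample $X_1,\dots,X_s$ independently and uniformly from these points.

Fix a positive integer $K$. If $U'\supset U$ is spanned by integer vectors and $\dim U'\le\dim U+s+K$, every atom of $\pi_{U'}(X_i)$ has mass at most
$$
3^{s+K}2^{-4\delta m}\le2^{-2\delta m}. \tag{5}
$$
In particular, the batch is linearly independent modulo $U$ with probability $1-o(1)$.

**Part 2: Long combinations.** We claim that there is a constant $C(K)$, depending also on $\delta$, such that with probability $1-o(1)$:

> $(*)$ If $v+\sum_i\alpha_iX_i$, with $v\in U$, has at most $K$ distinct entries, then fewer than $C(K)$ of the $\alpha_i$ are nonzero.

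Take an integer $C_1\ge(K+1)/(2\delta)$. Take $k,C_2$ from Lemma 3 with parameters $2\delta$ and $K+1$. Put $C(K)=3^kC_1C_2$.

Vectors with at most $K$ distinct entries lie in at most $K^m$ rational subspaces $E$, each of dimension at most $K$. The condition $\sum\alpha_iX_i\in U+E$ is a rational linear system. If it has a solution with at least $C(K)$ nonzero entries, it has such an integer solution.

By pigeonholing, there is then an index set $\Gamma$ of one of two kinds:

1. It indexes $C_1$ nonzero coefficients with distinct $3$-adic valuations.
2. It indexes $C_2$ nonzero coefficients with the same valuation and the same unit part modulo $3^k$.

Fix $E$ and the ordered set $\Gamma$. Condition on the other samples, and let $U'$ be their span together with $U+E$. The relation becomes $\sum_{i\in\Gamma}\alpha_iX_i=0$ in the torsion-free group $\Lambda_{U'}$.

In the first case, order the indices by increasing valuation. At each index $i$, let $U''$ be spanned by $U'$ and the preceding samples. Dividing the relation in $\Lambda_{U''}$ by the power of $3$ in $\alpha_i$ gives $\pi_{U''}(X_i)=0$. By (5), all these events occur with probability at most $2^{-2\delta C_1m}\le2^{-(K+1)m}$.

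In the second case, the relation gives $\sum_{i\in\Gamma}X_i\in3^k\Lambda_{U'}$. Lemma 3 gives the same probability bound.

Neither final event depends on the coefficients. There are at most $K^mm^{O(1)}$ choices of $E$ and ordered $\Gamma$. Since $K\le2^K$, a union bound proves $(*)$.

Linear independence allows at most $J=\lceil1/\delta\rceil$ batches. Define constants backwards by $K_J=2$ and $K_{j-1}=2^{C(K_j)}K_j$. Require $(*)$ with $K=K_j$ for batch $j$.

Take a sign vector in the total span and remove its batch components, starting with the last. Removing batch $j$ removes fewer than $C(K_j)$ terms and leaves at most $K_{j-1}$ distinct entries. Hence every sign vector in the span uses at most $C_*=\sum_{j=1}^JC(K_j)$ selected points.

**Part 3: Short combinations.** We also maintain that each nonzero combination of at most $C_*$ selected points has at least $0.4\delta m$ nonzero entries. For combinations involving a new sample, condition on the other points and apply Lemma 2(1) on $I$. A union bound over $m^{O(1)}$ subsets shows that this property persists with probability $1-o(1)$.

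Exclude $x$ if $\alpha x+v\in Q_m$ for some $\alpha\ne0$ and some nonzero combination $v$ of at most $C_*$ selected points. The excluded set only grows. By Lemma 2(2), its density is at most $m^{O(1)}2^{-0.4\delta m}\le2^{-\delta m/4}$.

It remains to rule out a sign vector that uses between $2$ and $C_*$ selected points. If none is new, this contradicts the earlier rigidity. If exactly one is new, that point would have been excluded.

Suppose at least two are new. By Cramer's rule, the coefficients belong to a finite set depending only on $C_*$. Fix the coefficients and all points except two new samples $X,X'$. On each coordinate of $I$, the sum $\alpha X_i+\alpha'X_i'$ has at least three possible values. The full combination is thus a sign vector with probability at most $(3/4)^{|I|}$. Another union bound shows that some batch has all the required properties. ∎

## Appendix C: Proof of the Dense Flat Theorem

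Grouping rows that share a pattern goes back to Lupanov's circuit synthesis (see [7], [9]). Here several rectangles of different widths are combined into one flat.

It suffices to obtain the factor $1-O(\varepsilon)$ for small $\varepsilon$. Put
$$
q=\lceil\varepsilon D\rceil,\qquad m=D-q,\qquad \ell=\log(1/p),
$$
$$
\Delta=\lceil\varepsilon m/\ell\rceil,\qquad k=\lceil\varepsilon^{-2}\rceil,\qquad \eta=\varepsilon^2/k.
$$
Regard $T\subset Q_m\times Q_q$ as a set of row–column pairs. Take $\delta$ from Lemma 4. Since $\ell\le\sqrt D$, we have $\Delta\le2\varepsilon m/\ell$ for large $D$. Choose $p_0$ so small that
$$
\ell\ge2/\varepsilon,\qquad(1+1/\delta)k\Delta\le q/40. \tag{6}
$$

**Part 1: Construction.** Maintain a row sequence as in Lemma 4 and a spread column sequence, both initially empty. Process the levels $i=k,k-1,\dots,1$.

At level $i$, look for a tuple $B$ of $i\Delta$ columns such that:

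- appending $B$ keeps the column sequence spread;
- the non-excluded rows $a$ with $\{a\}\times B\subset T$ have more than $2^{\eta m}$ images under the current $\pi_U$.

If there is one, append it, and append a batch $A$ of those rows using Lemma 4. Repeat until no such $B$ exists. Let $U_i$ be the row span at the end of level $i$, and let $u_i=\dim U_i$.

The union $F\subset T$ of the chosen rectangles $A\times B$ is a flat. To see this, take a cube point $(a,b)$ that is an affine combination of points of $F$. By rigidity, its row coefficients select one chosen row and its column coefficients select one chosen column. The total coefficient on a rectangle can be computed from its rows or from its columns. Hence $a$ and $b$ belong to the same rectangle.

With $u_{k+1}=0$,
$$
|F|=\sum_{i=1}^k i\Delta(u_i-u_{i+1})=\Delta\sum_{i=1}^ku_i. \tag{7}
$$

**Part 2: Consequences of stopping.** Let $Z_0$ consist of the rows that are never excluded and whose section in $T$ has density at least $p/2$. Since $p\ge2^{-\sqrt D}$, we have $|Z_0|\ge p2^m/4$ for large $D$.

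Call a column tuple *admissible* if appending it to the final column sequence keeps that sequence spread. For nonempty $Z\subset Z_0$, let $\mathcal B_t(Z)$ consist of the admissible ordered $t$-tuples $B$ with $\{a\}\times B\subset T$ for some $a\in Z$. Set
$$
\beta_t(Z)=t^{-1}\log|\mathcal B_t(Z)|.
$$
At most $1/\delta$ rectangles were chosen. By (6) and Lemma 2(3), a single row of $Z$ offers at least $p2^q/4$ choices for each successive column. Therefore
$$
q-\ell-2\le\beta_t(Z)\le q\qquad(1\le t\le k\Delta). \tag{8}
$$
Deleting any entry maps $\mathcal B_{t+1}(Z)$ into $\mathcal B_t(Z)$. The Loomis–Whitney inequality gives $|\mathcal B_{t+1}(Z)|^t\le|\mathcal B_t(Z)|^{t+1}$, so $\beta_t(Z)$ is nonincreasing in $t$.

For $i=1,\dots,k$, split $Z_{i-1}$ into its nonempty fibers $Z$ under $\pi_{U_i}$. Admissible tuples also extend every earlier column sequence. The stopping rule at level $i$ thus gives
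$$
\sum_Z|\mathcal B_{i\Delta}(Z)|\le2^{\eta m}|\mathcal B_{i\Delta}(Z_{i-1})|.
$$
Some fiber $Z_i$ therefore satisfies
$$
\frac{|\mathcal B_{i\Delta}(Z_i)|}{|Z_i|}\le2^{\eta m}\frac{|\mathcal B_{i\Delta}(Z_{i-1})|}{|Z_{i-1}|}.
$$
Write $n_i=\log|Z_i|$. Set $b_0=q$ and $b_i=\beta_{i\Delta}(Z_i)$ for $i\ge1$. Taking logarithms and using the monotonicity of $\beta_t$ gives
$$
n_{i-1}-n_i\le i\Delta(b_{i-1}-b_i)+\eta m.
$$
Divide by $i$ and sum. By (6) and (8),
$$
\sum_{i=1}^k\frac{n_{i-1}-n_i}{i}\le\Delta(\ell+2)+\varepsilon^2m\le(1+2\varepsilon)\Delta\ell. \tag{9}
$$

**Part 3: Size of the flat.** The $n_i$ are nonnegative and nonincreasing, with $m-o(m)\le n_0\le m$. Also, $n_i\le u_i$ for $i\ge1$, because $Z_i$ lies in one fiber of $\pi_{U_i}$.

If $n_k\ge\varepsilon m$, then (7) gives $|F|\ge\Delta k\varepsilon m\ge m^2/\ell$. Otherwise, the Cauchy–Schwarz inequality and (9) give
$$
m+\sum_{i=1}^ku_i\ \ge\ \sum_{i=1}^k i(n_{i-1}-n_i)\ \ge\ \frac{(n_0-n_k)^2}{(1+2\varepsilon)\Delta\ell}\ \ge\ \frac{(1-2\varepsilon)^2m^2}{(1+2\varepsilon)\Delta\ell}.
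$$
Multiply by $\Delta$ and use $\Delta m\le2\varepsilon m^2/\ell$. In both cases, $|F|\ge(1-O(\varepsilon))D^2/\ell$. ∎
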